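# Random-walk conditional sequential Monte Carlo in high dimensions and over long time horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated random-walk conditional sequential Monte Carlo (i-RW-CSMC) algorithm of Finke and Thiery (2023) updates $T$ latent states of dimension $D$ using $N$ local proposals per time step. For fixed $T$ and $N$ and IID spatial components, they proved that its acceptance rates have positive limits as $D\to\infty$. They bounded these limits uniformly in $T$ for states that are also independent over time, and conjectured that this independence is unnecessary.

We settle this conjecture and obtain guarantees in finite dimensions. With backward sampling, we prove that the stationary acceptance rate is at least $\exp\{-(N+1)(5+3\mathcal I/2)\}$ for every model, every $T$ and every $D$, where $\mathcal I$ bounds a scaled Fisher information. The order of the exponent is optimal. For smooth models, without factorisation or mixing assumptions, we identify the acceptance rates to leading order, uniformly in $T$. For smooth IID models, we show that the high-dimensional limit holds uniformly in $T$ and $N$. Without backward sampling, the conjectured scaling $N\propto T$ is valid if a second, explicit quantity is bounded. A linear-Gaussian example shows that it can fail otherwise.

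*Keywords and phrases:* high dimensions; particle Gibbs; backward sampling; Fisher information; state-space model.

## 1. Introduction

### 1.1. Summary

This work studies how often a conditional sequential Monte Carlo (CSMC) algorithm with local proposals moves when both the 'spatial' dimension $D$ and the time horizon $T$ of a state-space model are large.

Finke and Thiery (2023), hereafter FT, showed that the CSMC algorithm of Andrieu, Doucet and Holenstein (2010) needs a number of particles that is exponential in $D$. Their remedy, the i-RW-CSMC algorithm, places the particles near the current path. Their main result is that its acceptance rates converge to positive limits as $D\to\infty$.

That result concerns fixed $T$ and $N$ and models with independent and identically distributed (IID) spatial components. Stability in $T$ is known only after taking the limit in $D$, and only if the states are independent over time. FT's Conjecture 4.10 asserts that the last restriction can be removed.

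We treat models that are dependent over both time and space, in finite dimensions. Two quantities turn out to govern the algorithm. The first is the Fisher information of the target, which already appears in FT. The second measures how sensitive the next transition is to the current state, and it vanishes under independence over time. Table 1 compares the guarantees.

**Table 1.** *Guarantees for the acceptance rates. 'Smooth' refers to Assumption S1 below.*

| | FT | This work |
|---|---|---|
| Stability in $T$ with backward sampling, $N$ fixed | $D=\infty$; factorisation over space and time | every $D$; bounded Fisher information only |
| Stability in $T$ without backward sampling, $N\propto T$ | $D=\infty$; factorisation over space and time | $D\ge D_0$; smooth models, no factorisation |
| Dependence on $T$ and $N$ | lower bounds | explicit leading term for smooth models |
| Convergence as $D\to\infty$ in IID models | fixed $T$ and $N$ | uniform in $T$ and $N$ for smooth models |

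### 1.2. Related work

For the standard CSMC algorithm in fixed dimension, $N\propto T$ suffices without backward sampling (Lindsten, Douc and Moulines, 2015; Andrieu, Lee and Vihola, 2018). A fixed $N$ suffices with it (Lee, Singh and Vihola, 2020; Karjalainen et al., 2023). These works prove mixing bounds, which are stronger than bounds on acceptance rates. However, they rely on bounded potentials and forgetting conditions whose constants deteriorate with $D$. Corenflos (2026) orders the update rates of several backward passes.

Other CSMC algorithms with local proposals are due to Malory (2021) and to Corenflos and Finke (2024), who call the i-RW-CSMC algorithm Particle-RWM. Their limit results also assume factorisation over time. For $T=N=1$, the role of the Fisher information goes back to Roberts, Gelman and Gilks (1997). Non-asymptotic acceptance bounds for random-walk Metropolis updates are given by Andrieu et al. (2024) and Smirnov and Vershynin (2026).

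Our proofs use three existing ideas.

1. The extended-target argument of Andrieu, Doucet and Holenstein (2010) and Whiteley (2010).
2. The observation that the algorithm is a standard CSMC update given the proposal 'centres' of Tjelmeland (2004), due to Corenflos and Särkkä (2023).
3. The doubly conditional particle system of Andrieu, Lee and Vihola (2018). FT suggested its use for this algorithm in their response to the referees.

The exponential formula in Proposition 4.1 is akin to results for standard particle filters with $N\propto T$ (Bérard, Del Moral and Doucet, 2014; Brown et al., 2021).

### 1.3. Contributions and structure

Section 2 recalls the algorithm and the results of FT.

Section 3 treats backward sampling in arbitrary models.

- Proposition 3.1 bounds the acceptance rates from below, uniformly in $T$ and $D$.
- Proposition 3.2 shows that the exponent in this bound has the right order.

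Section 4 treats smooth models and the high-dimensional limit.

- Proposition 4.1 identifies the acceptance rates to leading order.
- Proposition 4.2 gives lower bounds for every $N$ and $T$.
- Proposition 4.3 proves convergence as $D\to\infty$ uniformly in $T$ and $N$.
- Proposition 4.4 and Corollary 4.5 resolve the conjecture.

The proofs are in the appendices.

### 1.4. Notation and conventions

We write $[n]=\{1,\dots,n\}$ and $[n]_0=[n]\cup\{0\}$. The Euclidean norm is $|\cdot|$, the integral of $f$ under $\mu$ is $\mu(f)$, and $\nabla_t$ (or $\partial_t$ in one dimension) differentiates with respect to $x_t$. The inequality $a^{\pm1}\le b$ means that $a\le b$ and $1/a\le b$. Terms with time indices outside $[T]$ are omitted unless defined.

## 2. Existing methodology: the i-RW-CSMC algorithm

### 2.1. Feynman–Kac model

The target is a probability density on $(\mathbb R^D)^T$ of the form
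$$
\pi(x_{1:T})\propto\prod_{t=1}^TQ_t(x_{t-1},x_t), \tag{1}
$$
with measurable factors $Q_t>0$, where $Q_1$ depends only on $x_1$. In FT, $Q_t$ is a transition density multiplied by a potential function of $x_t$.

### 2.2. Description of the algorithm

Fix scale factors $\ell_t>0$ and put $h_t:=\ell_t/(2D)$.

**Algorithm 1** (i-RW-CSMC). Given the reference path $X=X_{1:T}$:

1. For each $t$, set $Z_t^0:=X_t$, draw a centre $U_t\sim\mathrm N(X_t,h_tI_D)$, and draw $Z_t^1,\dots,Z_t^N$ independently from $\mathrm N(U_t,h_tI_D)$.
2. For $t=1,\dots,T$, compute
$$\omega_t^n:=Q_t\big(Z_{t-1}^{A_{t-1}^n},Z_t^n\big),\qquad p_t^n:=\omega_t^n\Big/\sum_{m=0}^N\omega_t^m,\qquad n\in[N]_0 .$$
If $t<T$, set $A_t^0:=0$ and draw $A_t^1,\dots,A_t^N$ independently from $p_t$.
3. Draw $K_T\sim p_T$. For $t=T-1,\dots,1$:
   - without backward sampling, set $K_t:=A_t^{K_{t+1}}$;
   - with backward sampling, draw $K_t\sim b_t(Z_{t+1}^{K_{t+1}})$, where $b_t^n(y)\propto p_t^nQ_{t+1}(Z_t^n,y)$.
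4. Return $X':=(Z_1^{K_1},\dots,Z_T^{K_T})$.

We put $b_T:=p_T$. Throughout, $X\sim\pi$, and the *acceptance rate* at time $t$ is
$$\alpha_{T,D}^N(t):=\mathbb P(K_t\ne0).$$

### 2.3. Known stability results

FT use the following assumptions, whose labels we retain.

**A1** $Q_t(x,x')=\prod_{d=1}^Dm_t(x_d,x'_d)G_t(x'_d)$ for a univariate transition density $m_t$ and potential $G_t$.

Under A1, $\pi=\pi_T^{\otimes D}$ for a density $\pi_T$ on $\mathbb R^T$. Put $\phi_t:=\log(m_tG_t)$ and $\phi_{T+1}:=0$.

**C1** Each $\phi_t$ is $C^2$. The derivatives $\partial_t^2\phi_t$, $\partial_t^2\phi_{t+1}$ and $\partial_t\partial_{t+1}\phi_{t+1}$ are bounded and Lipschitz, and $\partial_t\phi_t,\partial_t\phi_{t+1}\in L^4(\pi_T)$.

**A4** $m_t(x,\cdot)$ does not depend on $x$.

Define
$$
\mathcal I_{t|T}:=\pi_T\big((\partial_t\log\pi_T)^2\big),\qquad \mathcal J_{t|T}:=\pi_T\big((\partial_t\phi_{t+1})^2\big),
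$$
and let $\Gamma_t$ be $\ell_t/2$ times the Gram matrix of $(\partial_t\phi_t,\partial_t\phi_{t+1})$ in $L^2(\pi_T)$. Assumption A4 forces $\mathcal J_{t|T}=0$.

The *limiting law* of FT is defined as follows. Set $V_t^0=W_t^0=W_0^n=0$. Let $(V_t^n,W_t^n)_{n\in[N]}$ be jointly Gaussian and independent over $t$. Each pair has mean $\frac{\ell_t}2(\pi_T(\partial_t^2\phi_t),\pi_T(\partial_t^2\phi_{t+1}))$, and the cross-covariance of pairs $m$ and $n$ is $(1+\mathbb 1\{m=n\})\Gamma_t$. Run Steps 2 and 3 with
$$
p_t^n\propto\exp\big(V_t^n+W_{t-1}^{A_{t-1}^n}\big),\qquad b_t^n\propto p_t^n\exp(W_t^n),
$$
and let $\bar\alpha_T^N(t)$ be the resulting probability of $\{K_t\ne0\}$.

Under A1 and C1, FT's Corollary 4.6 gives
$$
\lim_{D\to\infty}\alpha_{T,D}^N(t)=\bar\alpha_T^N(t)>0\qquad\text{for fixed }T,N,t. \tag{2}
$$
Suppose also that A4 holds and that
$$\mathcal I(\ell):=\sup_T\max_{t\in[T]}\ell_t\mathcal I_{t|T}<\infty.$$
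Their Proposition 4.8 then shows that $\inf_T\min_t\bar\alpha_T^N(t)>0$, for any fixed $N$ with backward sampling and for $N\ge\kappa T$, $\kappa>0$, without it. Their Conjecture 4.10 is that this conclusion does not need A4.

## 3. Stability with backward sampling in arbitrary models

For any model (1), define the Fisher information per coordinate
$$
\mathcal I_t:=\frac4D\int|\nabla_t\sqrt\pi|^2 .
$$
The gradient is understood weakly, and $\mathcal I_t:=\infty$ if it is not in $L^2$. If $\pi$ is $C^1$, then $\mathcal I_t=D^{-1}\mathbb E|\nabla_t\log\pi(X)|^2$. Under A1 and C1 it equals $\mathcal I_{t|T}$.

Our first main result is proved in Appendix A.2.

**Proposition 3.1** (stability in the dimension and the time horizon). *Consider any model (1) and any $T,D,N\in\mathbb N$, and use backward sampling. If $\ell_s\mathcal I_s\le\mathcal I$ for $s\in\{t-1,t\}\cap[T]$, then*
$$
\alpha_{T,D}^N(t)\ge\exp\{-(N+1)(5+3\mathcal I/2)\}.
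$$

The bound decreases with $N$. The next proposition, proved in Appendix A.3, shows that this cannot be avoided at this level of generality. A single particle with a large weight and a poor future can attract all the offspring, and more particles make such an event more likely.

**Proposition 3.2** (optimality of the exponent). *Let $N\in\mathbb N$, $\mathcal I\ge20$, $T=2$ and $D=\lfloor\mathcal I/20\rfloor$. The infimum of $\alpha_{2,D}^N(2)$ over all models (1) and scale factors with $\ell_1\mathcal I_1\vee\ell_2\mathcal I_2\le\mathcal I$ is at most $0.7^{ND}$.*

For $\mathcal I\ge 20$, the worst-case acceptance rate is therefore $\exp\{-\Theta(N\mathcal I)\}$.

**Remark 3.3.** Acceptance rates control the expected squared jumping distance $\mathrm{ESJD}(t):=\mathbb E|X_t'-X_t|^2$. Writing $\alpha=\alpha_{T,D}^N(t)$, both versions of the algorithm satisfy
$$
|\mathrm{ESJD}(t)-\ell_t\alpha|\le\ell_t\sqrt{2N/D},\qquad \mathrm{ESJD}(t)\ge\frac{\ell_t\alpha^3}{8eN^2}.
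$$
Indeed, each $\zeta_n:=|Z_t^n-X_t|^2/\ell_t$, $n\in[N]$, has law $\chi_D^2/D$. The first bound follows from $\mathbb E\max_n|\zeta_n-1|^2\le2N/D$. For the second, Chernoff's bound gives $\mathbb P(\zeta_n\le\epsilon)\le\sqrt{e\epsilon}$. Hence $\mathrm{ESJD}(t)\ge\ell_t\epsilon(\alpha-N\sqrt{e\epsilon})$, and we take $\epsilon=\alpha^2/(4eN^2)$.

## 4. Stability in smooth models

### 4.1. Smooth regime

We now make the following assumption, for some constant $L\ge1$.

**S1** For every $t\in[T]$, we have $\ell_t\le L$, the function $\log Q_t$ is $C^2$ with $\|\nabla^2\log Q_t\|_{\mathrm{op}}\le L$, and
$$\mathbb E\exp\{|\nabla\log Q_t(X_{t-1},X_t)|^2/L\}\le e^D.$$

Assumption S1 involves no factorisation, log-concavity or forgetting condition. Given the Hessian bound, the moment condition holds (after enlarging $L$) if $|\nabla\log Q_t(0,0)|^2\le cD$ and $\mathbb E\exp(|X_t|^2/c)\le e^D$ for some $c$ and all $t$. Under A1, S1 holds for every $D$ as soon as it holds for $D=1$.

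### 4.2. Acceptance rates in finite dimensions

Define
$$
c_t(x):=\exp\Big\{\frac{\ell_{t-1}}{2D}|\nabla_{t-1}\log Q_t(x_{t-1},x_t)|^2+\frac{\ell_t}{2D}|\nabla_t\log\pi(x)|^2\Big\}\ge1,
$$
where the first term is absent for $t=1$. Our second main result is proved in Appendix B.3.

**Proposition 4.1** (leading-order acceptance rates). *Assume S1. There are $C$ and $D_0$, depending only on $L$, such that the following bounds hold for all $D\ge D_0$, $T,N\in\mathbb N$ and $t\in[T]$, with $\delta:=N^{-1/2}+D^{-1/2}$.*

1. *Without backward sampling,*
$$\Big|\alpha_{T,D}^N(t)-\mathbb E\exp\Big\{-\frac1N\sum_{s=t}^Tc_s(X)\Big\}\Big|\le C\delta.$$
2. *With backward sampling,*
$$\big|N\{1-\alpha_{T,D}^N(t)\}-\mathbb E\,c_t(X)\big|\le C\delta,\qquad\text{and}\qquad \mathbb E\,c_t(X)\le C.$$

No relation between $T$, $N$ and $D$ is required. The next bounds, proved in Appendix B.4, remain informative when $\delta$ is not small.

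**Proposition 4.2** (time-horizon stability in finite dimensions). *Assume S1. There are $C$ and $D_0$, depending only on $L$, such that for all $D\ge D_0$, $T,N\in\mathbb N$ and $t\in[T]$,*
$$
\alpha_{T,D}^N(t)\ge\begin{cases}\exp(-CT/N),&\text{without backward sampling},\\ (1+C/N)^{-1},&\text{with backward sampling}.\end{cases}
$$

### 4.3. Uniform convergence to the non-degenerate limit

The following strengthening of (2) is proved in Appendix B.6.

**Proposition 4.3** (uniform convergence of the acceptance rates). *Assume that A1, C1 and S1 hold for all $T$ and $D$, with the same $L$. Then, with or without backward sampling,*
$$
\lim_{D\to\infty}\ \sup_{T,N\in\mathbb N}\ \max_{t\in[T]}\big|\alpha_{T,D}^N(t)-\bar\alpha_T^N(t)\big|=0.
$$

By Remark 3.3, the ESJD also converges uniformly in $T$, provided that $N=o(D)$.

### 4.4. Stability of the limit as $T\to\infty$

For the limiting law, two second moments suffice in place of S1. The following result is proved in Appendix B.5.

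**Proposition 4.4** (limiting acceptance rates). *Assume A1, C1 and $\ell_s(\mathcal I_{s|T}\vee\mathcal J_{s|T})\le L$ for all $s\in[T]$. Then the conclusions of Propositions 4.1 and 4.2 hold for $\bar\alpha_T^N(t)$, with $\delta=N^{-1/2}$ and with $c_s(X)$ replaced by*
$$
\bar c_s:=\exp\{(\ell_{s-1}\mathcal J_{s-1|T}+\ell_s\mathcal I_{s|T})/2\}.
$$

**Example** (factorisation over time). Under A4, the proof of FT's Proposition 4.8 bounds the contribution of time $s$ from below by $(1+e^{\ell_s\mathcal I_{s|T}}/N)^{-1}$. Proposition 4.4 shows that the exact coefficient of $1/N$ is $e^{\ell_s\mathcal I_{s|T}/2}$, the square root of theirs.

**Corollary 4.5** (resolution of the conjecture). *Assume A1 and C1 for every $T$, and $\mathcal I(\ell)<\infty$.*

1. *With backward sampling the conjecture is true: for every $N$,*
$$\inf_T\min_t\bar\alpha_T^N(t)\ge\exp\{-(N+1)(5+3\mathcal I(\ell)/2)\}.$$
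2. *Without backward sampling it is true if also $\sup_T\max_t\ell_t\mathcal J_{t|T}<\infty$. In that case there is $C$ such that $\bar\alpha_T^N(t)\ge e^{-C/\kappa}$ whenever $N\ge\kappa T$.*
3. *The additional condition cannot be dropped. There is a linear-Gaussian model with $\mathcal I(\ell)=3$ for which, without backward sampling,*
$$\bar\alpha_T^N(1)\le\big(N2^{-(T-1)/2}\big)^T\qquad\text{for all }T,N.$$

Part 1 follows from Proposition 3.1 and (2), and Part 2 from Proposition 4.4. Part 3 is proved in Appendix B.7.

In particular, both halves of the conjecture hold if the scale factors and the moments in C1 are bounded uniformly in time. If only $\mathcal I(\ell)$ is bounded, even $N=2^{T/3}$ particles may fail without backward sampling.

## 5. Conclusion

**Comparison with classical MCMC algorithms.** The acceptance rate of a high-dimensional random-walk Metropolis update is governed by the Fisher information. With backward sampling, the same quantity keeps the i-RW-CSMC algorithm moving for all $T$ and $D$. The value of its acceptance rate at time $t$, however, also depends on $\ell_{t-1}\mathcal J_{t-1|T}$, which is the cost of resampling before the next factor has been seen. Adjacent scale factors therefore interact when they are tuned.

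**Limitations.** Our results concern acceptance rates and jumping distances at stationarity. They do not imply mixing-time bounds, and cannot, because the assumptions allow well-separated modes. The moment condition in S1 is stronger than that in C1, and the constants in Section 4 are not explicit.

**Extensions.** Natural next steps are a diffusion limit that holds uniformly in $T$ and an analogue of Proposition 4.1 for gradient-based proposals.

## Appendix A: Details for Section 3

### A.1. Two lemmata

The first lemma eliminates the backward pass. Write $B_t^n:=b_t^n(X_{t+1})$ for the backward probabilities evaluated at the *old* path, with $B_T=p_T$.

**Lemma A.1.** *With backward sampling, $(U,X')$ has the same law as $(U,X)$. Moreover, for every $t$,*
$$
\mathbb E[B_t^1/B_t^0]=1,\qquad \alpha_{T,D}^N(t)\ge\tfrac12\mathbb E[1-B_t^0].
$$

*Proof.* Relabel the particles at each time by an independent uniform permutation. Let $\iota_t$ be the new label of the reference particle, and let $\mathsf H_t:=(Z_{1:t},A_{1:t-1})$ be the relabelled history.

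Condition on $U$ and put $\nu_s:=\mathrm N(U_s,h_sI_D)$. The law of $X$ is then proportional to $\prod_sQ_s(x_{s-1},x_s)\nu_s(dx_s)$. Let $\Psi_t$ be the law of the history when all $N+1$ particles are drawn from $\nu_s$ and all $N+1$ ancestors are resampled.

Compared with $\Psi_t$, the reference lineage contributes the factor
$$\prod_{s\le t}\omega_s^{\iota_s}\Big/\prod_{s<t}p_s^{\iota_s}=\omega_t^{\iota_t}\prod_{s<t}\sum_n\omega_s^n.$$
The labels $\iota_{1:t-1}$ are determined by $(\mathsf H_t,\iota_t)$. Hence the law of $(\mathsf H_t,\iota_t,X_{t+1:T})$ is proportional to
$$
\Psi_t(d\mathsf H_t)\Big[\prod_{s<t}\sum_n\omega_s^n\Big]\,\omega_t^{\iota_t}\,Q_{t+1}(z_t^{\iota_t},x_{t+1})\prod_{s>t+1}Q_s(x_{s-1},x_s)\prod_{s>t}\nu_s(dx_s).
$$
Thus $\iota_t\sim B_t$ given $(U,\mathsf H_t,X_{t+1:T})$. In particular $\mathbb E[1/B_t^{\iota_t}]=N+1$. In the original labels this gives $\mathbb E[B_t^1/B_t^0]=1$, by exchangeability of the labels in $[N]$.

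We next claim that
$$(U,\mathsf H_t,K_t,X'_{t+1:T})\overset d=(U,\mathsf H_t,\iota_t,X_{t+1:T}).$$
This holds for $t=T$. If it holds at $t+1$, then $(U,\mathsf H_t,X'_{t+1:T})\overset d=(U,\mathsf H_t,X_{t+1:T})$. Since $K_t\sim b_t(X'_{t+1})$ given these variables, it holds at $t$. The case $t=1$ gives $(U,X')\overset d=(U,X)$.

Finally, the claim and Jensen's inequality yield
$$
\mathbb P(K_t=\iota_t)\le\mathbb E\max_nb_t^n(X'_{t+1})=\mathbb E\max_nB_t^n\le\Big(\mathbb E\sum_n(B_t^n)^2\Big)^{1/2}=\big(\mathbb EB_t^{\iota_t}\big)^{1/2}.
$$
Now use $1-\sqrt x\ge(1-x)/2$. ∎

We return to the original labels. Fix $t\ge2$, put $s:=t-1$, and define
$$\pi^{ij}:=\pi(X_{1:s-1},Z_s^i,Z_t^j,X_{t+1:T}),\qquad i,j\in\{0,1\}.$$
Let $\Lambda$ be the $\sigma$-finite measure under which $y:=(x_{1:s-1},x_{t+1:T},u_s,u_t)$ has Lebesgue measure and, given $y$, the four points $z_s^0,z_s^1\sim\mathrm N(u_s,h_sI_D)$ and $z_t^0,z_t^1\sim\mathrm N(u_t,h_tI_D)$ are independent. By symmetry of the Gaussian kernel, the corresponding variables in Algorithm 1 have law $\pi^{00}\Lambda$.

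**Lemma A.2.** *Let $a:=\int(\pi^{00}\wedge\pi^{11})\,d\Lambda$. Then*
$$a\ge\tfrac12e^{-(\ell_s\mathcal I_s+\ell_t\mathcal I_t)/4},\qquad\int\min_{i,j}\pi^{ij}\,d\Lambda\ge a^3.$$

*Proof.* Let $\hat f$ be the unitary Fourier transform of $\sqrt\pi$, so that $|\hat f|^2$ is a probability density. The increments $z_s^1-z_s^0$ and $z_t^1-z_t^0$ have variances $2h_s$ and $2h_t$ per coordinate. Plancherel's theorem and Jensen's inequality give
$$
\int\sqrt{\pi^{00}\pi^{11}}\,d\Lambda=\int|\hat f(\theta)|^2e^{-h_s|\theta_s|^2-h_t|\theta_t|^2}d\theta\ge e^{-(\ell_s\mathcal I_s+\ell_t\mathcal I_t)/8}.
$$
By Cauchy–Schwarz, the square of the left side is at most $a\int(\pi^{00}\vee\pi^{11})\,d\Lambda\le2a$.

For $r>0$, let $F(y,r)$ be the conditional probability of $\{\pi^{00}>r\}$ given $y$ under $\Lambda$. Then $\iint F\,dy\,dr=1$ and $\iint F^2\,dy\,dr=a$. Two applications of Cauchy–Schwarz (the usual four-cycle inequality) show that all four events $\{\pi^{ij}>r\}$ occur with conditional probability at least $F^4$. Jensen's inequality under the probability measure $F\,dy\,dr$ then gives
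$$\int\min_{i,j}\pi^{ij}\,d\Lambda\ge\iint F^4\,dy\,dr\ge a^3.\qquad∎$$

### A.2. Proof of Proposition 3.1

Let $t\ge2$ and $s=t-1$. Put
$$\varepsilon:=e^{-3\mathcal I/2}/64,\qquad \beta:=\frac{\pi^{01}}{\pi^{00}+\pi^{01}},\qquad\mathcal D:=\{Q_t(Z_s^1,Z_t^0)\ge Q_t(Z_s^0,Z_t^0)\}.$$
On $\{A_s^1=0\}$ we have $B_t^1/B_t^0=\pi^{01}/\pi^{00}$, so $1-B_t^0\ge\beta$. Lemma A.1 therefore gives
$$
\alpha_{T,D}^N(t)\ge\tfrac12\mathbb E[\beta p_s^0]. \tag{3}
$$

Exchanging $z_s^0$ and $z_s^1$ preserves both $\Lambda$ and $\min_{i,j}\pi^{ij}$, and maps $\mathcal D^c$ into $\mathcal D$. Also $\pi^{00}\beta\ge\frac12\min_{i,j}\pi^{ij}$. By Lemma A.2,
$$\mathbb E[\beta\mathbb 1_{\mathcal D}]\ge a^3/4\ge2\varepsilon.$$
By Lemma A.1 and Markov's inequality, $\mathbb P(B_s^1>B_s^0/\varepsilon)\le\varepsilon$.

Let $\mathcal E^n:=\{\omega_s^n\le\omega_s^0/\varepsilon\}$. Since $B_s^n\propto\omega_s^nQ_t(Z_s^n,Z_t^0)$, the event $\mathcal D\cap\{B_s^1\le B_s^0/\varepsilon\}$ is contained in $\mathcal E^1$. Hence $\mathbb E[\beta\mathbb 1_{\mathcal E^1}]\ge\varepsilon$.

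Let $\mathcal C:=\sigma(X,U,Z_{1:s-1},A_{1:s-2},Z_t^1)$. Both $\beta$ and $\omega_s^0$ are $\mathcal C$-measurable, and $\omega_s^1,\dots,\omega_s^N$ are IID given $\mathcal C$. On $\bigcap_n\mathcal E^n$ we have $p_s^0\ge\varepsilon/(N+1)$. Using $\beta\ge\beta^N$ and Jensen's inequality,
$$
\mathbb E[\beta p_s^0]\ge\frac{\varepsilon}{N+1}\mathbb E\big[\beta\,\mathbb P(\mathcal E^1\mid\mathcal C)^N\big]\ge\frac{\varepsilon^{N+1}}{N+1}.
$$
Because $2(N+1)\le2^{N+1}$, (3) gives $\alpha_{T,D}^N(t)\ge(\varepsilon/2)^{N+1}$. This proves the claim, as $\log128<5$.

For $t=1$, define $\pi^0,\pi^1$ and $\Lambda$ in the same way using only the first time step. Then $1-B_1^0\ge\pi^1/(\pi^0+\pi^1)$. Lemma A.1 and the first part of the proof of Lemma A.2 give
$$\alpha_{T,D}^N(1)\ge\tfrac14\int(\pi^0\wedge\pi^1)\,d\Lambda\ge\tfrac18e^{-\mathcal I/4},$$
which is stronger than required. ∎

### A.3. Proof of Proposition 3.2

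Take $\ell_1=\ell_2=2D$, so that $h_1=h_2=1$. Let $\varphi_D$ be the standard normal density on $\mathbb R^D$, and let
$$\rho_0(x):=\prod_{d=1}^D\tfrac{15}{16}(1-x_d^2)_+^2,\qquad \rho:=(1-\eta)\rho_0+\eta\varphi_D,\qquad\eta\in(0,1).$$
The Fisher information of $\rho_0$ is $10$ per coordinate. By convexity, that of $\rho$ is at most $10$.

Set $Q_1:=\rho^{1-\lambda}$ and $Q_2(x_1,x_2):=\rho(x_1)^\lambda\varphi_D(x_2)$. For every $\lambda$, we have $\pi=\rho\otimes\varphi_D$ and $\ell_t\mathcal I_t\le20D\le\mathcal I$. The law of the particles does not depend on $\lambda$.

Fix particles with $\min_n\rho(Z_1^n)<\rho(X_1)$ and let $\lambda\to\infty$. With probability tending to one, all of $A_1^1,\dots,A_1^N$ select minimisers of $\rho(Z_1^n)$. For such ancestors, $\omega_2^n/\omega_2^0\to0$. Therefore
$$
\limsup_{\lambda\to\infty}\alpha_{2,D}^N(2)\le\mathbb P\big(\rho(Z_1^n)\ge\rho(X_1)\text{ for all }n\big).
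$$
At a cost of $\eta$, we may take $X_1\sim\rho_0$ on the right. As $\eta\to0$, the upper limit is then at most the probability that $Z_1^1,\dots,Z_1^N$ all lie in $[-1,1]^D$. Given $U_1$, their $ND$ coordinates are independent, and each lies in $[-1,1]$ with probability less than $0.7$. ∎

## Appendix B: Details for Section 4

### B.1. Standardisation and conventions

Let $\gamma:=\mathrm N(0,I_D)$ and $\xi_s^n:=(Z_s^n-U_s)/\sqrt{h_s}$. The $\xi_s^n$, $n\in[N]_0$, are IID with law $\gamma$ and independent of $X$. Those with $n\ge1$ are also independent of $(X,U)$. Define
$$
v_s:=\sqrt{h_s}\,\nabla_s\log Q_s(U_{s-1},U_s),\qquad w_s:=\sqrt{h_s}\,\nabla_s\log Q_{s+1}(U_s,U_{s+1}),
$$
with $w_0=w_T=0$, and
$$
f_s(\xi):=e^{\langle v_s,\xi\rangle-|v_s|^2/2},\qquad g_s(\xi):=e^{\langle w_s,\xi\rangle-\langle v_s,w_s\rangle-|w_s|^2/2}.
$$
Gaussian integration gives
$$
\gamma(f_s)=\gamma(f_sg_s)=1,\qquad\gamma(f_sg_s^2)=e^{|w_s|^2},\qquad\gamma(f_s^2g_s^2)=e^{|v_s+w_s|^2}. \tag{4}
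$$
Note that $c_s(U)=e^{|w_{s-1}|^2+|v_s+w_s|^2}$.

In these coordinates, $Q_s$ equals
$$
\tilde Q_s(\xi,\xi'):=g_{s-1}(\xi)f_s(\xi')e^{R_s(\xi,\xi')}
$$
up to a factor depending only on $U$. Here $R_s$ is the first-order Taylor remainder of $\log Q_s$ at $U$, centred to have mean zero under $\gamma\otimes\gamma$. From now on we compute $\omega_s^n$ with $\tilde Q_s$, which does not change the algorithm. By S1,
$$
|\nabla R_s|\le\frac{L^2}{2D}|(\xi,\xi')|,\qquad|R_s|\le\frac{L^2}2+\frac{L^2}{4D}|(\xi,\xi')|^2. \tag{5}
$$
Consequently, the envelope
$$E_s(\xi):=\exp\{L^2+|v_s|^2+|w_s|^2+|\langle v_s,\xi\rangle|+|\langle w_s,\xi\rangle|+L^2|\xi|^2/D\}\ge1$$
satisfies
$$
f_s^{\pm1}\le E_s,\qquad g_s^{\pm1}\le E_s,\qquad\tilde Q_s(\xi,\xi')^{\pm1}\le E_{s-1}(\xi)E_s(\xi'). \tag{6}
$$

Brackets denote evaluation at particles, as in $f_s[n]=f_s(\xi_s^n)$ and $\tilde Q_s[i,j]=\tilde Q_s(\xi_{s-1}^i,\xi_s^j)$. We add a dummy time $0$ with $g_0=E_0=1$ and uniform $p_0$. Let $\mathcal G_s:=\sigma(U,\xi_{1:s},A_{1:s-1})$, which is $\sigma(U)$ for $s\le0$.

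Define backward functions by
$$
H_T:=1,\qquad\lambda_s:=\gamma(f_sH_s),\qquad H_{s-1}(\xi):=\gamma\big(\tilde Q_s(\xi,\cdot)H_s\big)/\lambda_s. \tag{7}
$$
Given $U$, the path $\xi_{1:T}^0$ has law proportional to $\prod_s\tilde Q_s\,d\gamma^{\otimes T}$. It is therefore a Markov chain whose transition density with respect to $\gamma$ is
$$k_s(\xi,\xi'):=\frac{\tilde Q_s(\xi,\xi')H_s(\xi')}{\lambda_sH_{s-1}(\xi)}.$$
Given $\mathcal G_{s-1}$, the pairs $(A_{s-1}^n,\xi_s^n)_{n\in[N]}$ are IID with law $p_{s-1}\otimes\gamma$. For any $\mathcal G_{s-1}$-measurable random function $\Phi\ge0$,
$$
\mathbb E[\Phi(\xi_s^0)\mid\mathcal G_{s-1}]=\mathbb E\big[k_s[0,1]\,\Phi(\xi_s^1)\mid\mathcal G_{s-1}\big]. \tag{8}
$$

**Order notation.** We write $Y=O(\epsilon)$ if, for every $r\ge1$, there are $C_r$ and $D_r$, depending only on $r$ and $L$, such that $\|Y\|_{L^r}\le C_r\epsilon$ for $D\ge D_r$. The bound must be uniform in $T$, $N$ and all deterministic indices. We use the following rules.

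- **(R1)** Orders multiply (Hölder). They are preserved by averaging over a particle index and by conditional expectations, including integration against $\gamma$. If $Y>0$ and $1/Y=O(1)$, then the reciprocals of such averages and expectations are $O(1)$ (Jensen).
- **(R2)** An average of $N$ conditionally IID variables of order $O(1)$ differs from its conditional mean by $O(N^{-1/2})$ (Marcinkiewicz–Zygmund).
- **(R3)** Suppose that $\Phi^i=O(\epsilon)$, that $(N+1)p^i=O(1)$, and that the index $A$ has law $p$ given $(p,\Phi^{0:N})$. Then $\Phi^A=O(\epsilon)$, because $\mathbb E|\Phi^A|^r=\sum_i\mathbb E[p^i|\Phi^i|^r]$.

### B.2. Estimates that are uniform in time

The first lemma takes the place of a mixing assumption. Its proof uses the fact that a high moment at one time step is controlled by a lower moment at the adjacent step.

**Lemma B.1.** *The variables $E_s[n]$, $H_s[n]^{\pm1}$, $\lambda_s^{\pm1}$, $(\omega_s^n)^{\pm1}$, $(N+1)p_s^n$ and $c_s(X)$ are $O(1)$. Moreover, $c_s(U)=c_s(X)+O(D^{-1/2})$.*

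*Proof. Envelopes.* Let $v_s^X,w_s^X$ be defined as $v_s,w_s$, with $X$ in place of $U$. By S1 and Jensen's inequality, $\exp(|v_s^X|^2+|w_s^X|^2)=O(1)$. The Hessian bound gives
$$
|v_s-v_s^X|+|w_s-w_s^X|\le\frac{L^2}D\sum_{|j-s|\le1}|\xi_j^0|. \tag{9}
$$
Thus $\log E_s[n]$ is at most a constant multiple of
$$1+|v_s^X|^2+|w_s^X|^2+|\langle v_s^X,\xi_s^n\rangle|+|\langle w_s^X,\xi_s^n\rangle|+\frac1D\Big(|\xi_s^n|^2+\sum_{|j-s|\le1}|\xi_j^0|^2\Big).$$
The exponential of each term is $O(1)$, because the $\xi$'s are standard normal and independent of $X$. Hence $E_s[n]=O(1)$. The right side of (9) is $O(D^{-1/2})$, which gives the claims about $c_s$.

*Backward recursion.* Let $\psi_s$ be the probability measure proportional to $H_s\gamma$. Then $H_{s-1}(\xi)=\psi_s(\tilde Q_s(\xi,\cdot))/\psi_s(f_s)$. By (6) and Jensen's inequality,
$$
H_{s-1}^{\pm1}\le E_{s-1}\psi_s(E_s)^2,\qquad\frac{d\psi_{s-1}}{d\gamma}\le E_{s-1}\gamma(E_{s-1})\psi_s(E_s)^2.
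$$
Fix $r\ge4$ and put $y_s:=\mathbb E\,\psi_s(E_s^r)$. By Cauchy–Schwarz, for some $C_r\ge1$,
$$y_{s-1}\le C_r\big(\mathbb E\,\psi_s(E_s)^4\big)^{1/2}\le C_ry_s^{1/2},\qquad y_T\le C_r.$$
Induction gives $y_s\le C_r^2$ for all $s$. The claims about $H_s$ and $\lambda_s$ follow.

*Forward recursion.* The inequality between the arithmetic and harmonic means gives
$$
(N+1)p_s^i\le\omega_s^i\cdot\frac1{N+1}\sum_m(\omega_s^m)^{-1}. \tag{10}
$$
Now put $y_s:=\max_n\mathbb E\,E_s[A_s^n]^r$ with $r\ge4$. For $n\ge1$, (6), (10) and Cauchy–Schwarz give
$$
\mathbb E\,E_s[A_s^n]^r=\sum_i\mathbb E\big[p_s^iE_s[i]^r\big]\le\max_{i,m}\mathbb E\big[E_{s-1}[A_{s-1}^i]E_{s-1}[A_{s-1}^m]E_s[i]^{r+1}E_s[m]\big]\le C_ry_{s-1}^{1/2}.
$$
For $n=0$ the ancestor is fixed, so the left side is at most $C_r$. Since $y_0=1$, we again get $y_s\le C_r^2$. Thus $(\omega_s^n)^{\pm1}=O(1)$ by (6), and $(N+1)p_s^n=O(1)$ by (10). ∎

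**Lemma B.2.** *Up to errors of order $O(D^{-1/2})$,*
$$
\tilde Q_s[i,j]=g_{s-1}[i]f_s[j],\qquad H_s[i]=g_s[i],\qquad k_s[0,1]=f_s[1]g_s[1].
$$
*Moreover, $\hat c_s:=g_{s-1}[0]f_s[0]g_s[0]$ satisfies*
$$\mathbb E[\hat c_s\mid\mathcal G_{s-2}]=c_s(U)+O(D^{-1/2}).$$

*Proof.* We use the following inequality of Pisier (1986): under a standard normal law in any dimension, $\|F-\mathbb EF\|_{L^r}\le C_r\|\,|\nabla F|\,\|_{L^r}$ for $F\in C^1$ and $r\ge1$, where $C_r$ depends only on $r$. Applied conditionally on $U$, together with (5), it gives $R_s[i,j]=O(D^{-1/2})$ for $i,j\ge1$.

By Lemma B.1, $k_s[0,1]=O(1)$. Apply (8) at time $s-1$ with $\Phi(\xi)=\gamma(|R_s(\xi,\cdot)|^r)$, and then Cauchy–Schwarz. This extends the estimate to $i=0$, $j\ge1$. Applying (8) at time $s$ with $\Phi=|R_s(\xi_{s-1}^i,\cdot)|^r$ extends it to $j=0$. The first claim now follows from $|e^R-1|\le|R|e^{|R|}$.

Substituting the first claim into (7) gives the second. The two together give $\lambda_s=1+O(D^{-1/2})$ by (4), and then the third. For the last claim, apply (8) at times $s$ and $s-1$, and use the third claim and (4). ∎

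By (R3), Lemma B.2 also gives
$$
\omega_s^n=g_{s-1}[A_{s-1}^n]f_s[n]+O(D^{-1/2}). \tag{11}
$$

**Lemma B.3.** *We have $Np_s^n=\omega_s^n+O(\delta)$ and $\sum_np_s^ng_s[n]=1+O(\delta)$.*

*Furthermore, let $\chi_{s-1}^i\in\{0,1\}$ be $\mathcal G_{s-1}$-measurable, let $\chi_s^n:=\chi_{s-1}^{A_{s-1}^n}$ for $n\ge1$, and let $\chi_s^0\in\{0,1\}$. Then, for $j\in\{0,1,2\}$,*
$$
\sum_np_s^ng_s[n]^j\chi_s^n=\gamma(f_sg_s^j)\sum_ip_{s-1}^ig_{s-1}[i]\chi_{s-1}^i+O(\delta). \tag{12}
$$

*Proof.* By (11) and (R2), (12) holds with $\omega_s^n/N$ in place of $p_s^n$ on the left. The term $n=0$ contributes only $O(1/N)$.

Take $\chi\equiv1$ and divide the case $j=1$ by the case $j=0$. By (4), this gives $\sum_np_s^ng_s[n]=1+O(\delta)$ for all $s\ge1$, and the same is trivially true for $s=0$. The case $j=0$ now reads $N^{-1}\sum_n\omega_s^n=1+O(\delta)$. The remaining claims follow. ∎

### B.3. Proof of Proposition 4.1

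**With backward sampling.** For $t<T$ and any fixed $k$, Lemmata B.1–B.3 give
$$
Nb_t^0(Z_{t+1}^k)=\frac{Np_t^0\,\tilde Q_{t+1}[0,k]}{\sum_mp_t^m\tilde Q_{t+1}[m,k]}=\hat c_t+O(\delta), \tag{13}
$$
because the denominator is $f_{t+1}[k]+O(\delta)$ and its reciprocal is $O(1)$. For $t=T$, we have $Np_T^0=\hat c_T+O(\delta)$ directly.

We must replace $k$ by $K_{t+1}$. By Lemma A.1, $E_s[K_s]\overset d=E_s[0]=O(1)$. Hence, for $s<T$, (6) gives
$$
(N+1)b_s^k(X'_{s+1})\le(N+1)p_s^k\,E_s[k]\,E_{s+1}[K_{s+1}]^2\sum_mp_s^mE_s[m]=O(1),
$$
and $(N+1)b_T^k=O(1)$ as well. By (R3), (13) holds with $k=K_{t+1}$. Taking expectations,
$$N\,\mathbb P(K_t=0)=\mathbb E\,\hat c_t+O(\delta)=\mathbb E\,c_t(X)+O(\delta).$$

**Without backward sampling.** Fix $t$. Put $\chi_{t-1}^n:=1$ for all $n$. For $s\ge t$, put $\chi_s^0:=0$ and $\chi_s^n:=\chi_{s-1}^{A_{s-1}^n}$ for $n\ge1$. Thus $\chi_s^n$ indicates that the time-$t$ ancestor of particle $n$ is not the reference particle. Define
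$$
M_s:=\frac{\sum_np_s^nH_s[n]\chi_s^n}{\sum_np_s^nH_s[n]}\in[0,1].
$$
Then $M_{t-1}=1$ and $\mathbb EM_T=\alpha_{T,D}^N(t)$. We also set $M_{t-2}:=1$. By Lemmata B.2 and B.3,
$$
M_s=\sum_np_s^ng_s[n]\chi_s^n+O(\delta). \tag{14}
$$

*Step 1: expansion of one increment.* Let
$$
Y_s^n:=\frac{\omega_s^nH_s[n]}{\lambda_s\sum_ip_{s-1}^iH_{s-1}[i]}. \tag{15}
$$
Then $(Y_s^n)^{\pm1}=O(1)$ and $Y_s^n=g_{s-1}[A_{s-1}^n]f_s[n]g_s[n]+O(\delta)$. For $s\ge t$, (7) gives the exact identities
$$\mathbb E[Y_s^1\mid\mathcal G_{s-1}]=1,\qquad \mathbb E[Y_s^1\chi_s^1\mid\mathcal G_{s-1}]=M_{s-1}.$$
So the averages
$$S_1:=\frac1N\sum_{n=1}^NY_s^n(\chi_s^n-M_{s-1}),\qquad S_2:=\frac1N\sum_{n=1}^N(Y_s^n-1)$$
are conditionally centred, and both are $O(N^{-1/2})$ by (R2). Using $1/(1+x)=1-x+x^2/(1+x)$ and (R1),
$$
M_s-M_{s-1}=\frac{S_1-Y_s^0M_{s-1}/N}{1+S_2+Y_s^0/N}=S_1-S_1S_2-\frac{Y_s^0M_{s-1}}N+O(N^{-3/2}). \tag{16}
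$$
In particular, $M_s-M_{s-1}=O(N^{-1/2})$.

*Step 2: the covariance term is negligible.* We have
$$
\begin{aligned}
N\,\mathbb E[S_1S_2\mid\mathcal G_{s-1}]&=\mathbb E[(Y_s^1)^2(\chi_s^1-M_{s-1})\mid\mathcal G_{s-1}]\\
&=\gamma(f_s^2g_s^2)\sum_ip_{s-1}^ig_{s-1}[i]^2(\chi_{s-1}^i-M_{s-1})+O(\delta).
\end{aligned}
$$
For $s=t$ the sum is zero. For $s>t$, apply (12) at time $s-1$ with $j=2$, once with these marks and once with $\chi\equiv1$. By (14), the sum equals
$$\gamma(f_{s-1}g_{s-1}^2)(M_{s-2}-M_{s-1})+O(\delta)=O(\delta).$$

*Step 3: the reference term.* We have $Y_s^0M_{s-1}=\hat c_sM_{s-2}+O(\delta)$, and $M_{s-2}$ is $\mathcal G_{s-2}$-measurable. Write $\mu_s:=\mathbb E[M_s\mid U]$. Lemma B.2 gives
$$\mathbb E[Y_s^0M_{s-1}\mid U]=c_s(U)\mu_{s-2}+O(\delta)=c_s(U)\mu_{s-1}+O(\delta).$$

*Step 4: summation.* Insert Steps 2 and 3 into (16), and use $1-c_s(U)/N=e^{-c_s(U)/N}+O(N^{-2})$. This gives
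$$\mu_s=e^{-c_s(U)/N}\mu_{s-1}+O(\delta/N).$$
Since $c_s\ge1$ and $\sum_{j\ge0}e^{-j/N}\le2N$, iteration yields
$$\mu_T=\exp\Big\{-\frac1N\sum_{s=t}^Tc_s(U)\Big\}+O(\delta).$$
Finally, put $\tau:=(T-t+1)/N$. As $c_s\ge1$, replacing $c_s(U)$ by $c_s(X)$ changes the exponential by $O(\tau e^{-\tau}D^{-1/2})=O(D^{-1/2})$. Taking expectations completes the proof. ∎

### B.4. Proof of Proposition 4.2

**With backward sampling.** Proposition 4.1 gives $1-\alpha_{T,D}^N(t)\le C'/N$. For $N\ge2C'$ this implies $\alpha_{T,D}^N(t)\ge(1+2C'/N)^{-1}$. For the finitely many smaller $N$, use Proposition 3.1, noting that S1 implies $\ell_s\mathcal I_s\le4L^2$.

**Without backward sampling.** If $K_s=0$, then all earlier indices are zero. By exchangeability,
$$\alpha_{T,D}^N(t)\ge\alpha_{T,D}^N(1)=N^T\,\mathbb P(K_1=\dots=K_T=1).$$

Let $\mathbb E^*$ refer to the doubly conditional system. In it, $\xi_{1:T}^1$ is a conditionally independent copy of $\xi_{1:T}^0$ given $U$, we fix $A_s^1=1$, and everything else is generated as before. Let $\mathcal Z:=\gamma^{\otimes T}(\prod_s\tilde Q_s)$.

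Selecting the lineage $(1,\dots,1)$ contributes the factor $\prod_sp_s^1=\prod_s\tilde Q_s[1,1]/\prod_s\sum_n\omega_s^n$. Absorbing the numerator into the law of $\xi_{1:T}^1$ gives
$$
\alpha_{T,D}^N(1)=\mathbb E^*\Big[\frac{N^T\mathcal Z}{\prod_s\sum_n\omega_s^n}\Big]=\mathbb E^*\prod_{s=1}^T\Big(\frac1N\sum_{n=0}^NY_s^n\Big)^{-1}.
$$
The second equality follows by telescoping (15), because $H_T=1$ and $\mathcal Z=H_0\prod_s\lambda_s$.

For $n\ge2$, we still have $\mathbb E^*Y_s^n=1$. Jensen's inequality and $\log x\le x-1$ therefore give
$$
\log\alpha_{T,D}^N(1)\ge-\frac1N\sum_{s=1}^T\mathbb E^*[Y_s^0+Y_s^1-1].
$$
In the doubly conditional system, each $(U,\xi_s^n)$ has the original law of either $(U,\xi_s^0)$ or $(U,\xi_s^1)$. So $E_s[n]$, $H_s[n]^{\pm1}$ and $\lambda_s^{\pm1}$ remain $O(1)$. The forward recursion in Lemma B.1 applies unchanged, now with two fixed ancestors. Thus $\mathbb E^*[Y_s^0+Y_s^1]\le C$. ∎

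### B.5. Proof of Proposition 4.4

Choose deterministic vectors $v_s,w_s\in\mathbb R^2$ with Gram matrix $\Gamma_s$. Define $f_s,g_s$ as in Appendix B.1, with $\gamma=\mathrm N(0,I_2)$, and set $R_s=0$. Then $H_s=g_s$ and $k_s(\xi,\cdot)=f_sg_s$. Draw all particles independently, with $\xi_s^0\sim\mathrm N(v_s+w_s,I_2)$ and $\xi_s^n\sim\gamma$ for $n\ge1$. Run Steps 2 and 3 with the factors $\tilde Q_s$. We call this the *separable system*.

Its selection probabilities have the form given in Section 2.3, with
$$V_s^n=\langle v_s,\xi_s^n-\xi_s^0\rangle,\qquad W_s^n=\langle w_s,\xi_s^n-\xi_s^0\rangle.$$
These variables have the required covariances. For $n\ge1$,
$$
\mathbb EV_s^n=-\langle v_s,v_s+w_s\rangle=-\tfrac{\ell_s}2\pi_T(\partial_s\phi_s\,\partial_s\log\pi_T)=\tfrac{\ell_s}2\pi_T(\partial_s^2\phi_s).
$$
The integration by parts is valid because $\pi_T\partial_s\phi_s$ and its $x_s$-derivative are integrable under C1. The same calculation applies to $W_s^n$. Hence the indices of the separable system follow the limiting law.

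By assumption, $|w_s|^2\le L/2$ and $|v_s+w_s|^2\le L/2$. Drop the term $L^2|\xi|^2/D$ from $E_s$. Then (6) holds and $E_s[n]=O(1)$. The identities of Lemma B.2 are exact, with $\bar c_s$ in place of $c_s(U)$. The proof of Lemma A.1 also applies, with $\nu_s$ replaced by $\gamma$.

The arguments of Appendices B.2–B.4 therefore hold with all $D^{-1/2}$ terms deleted. For small $N$ with backward sampling, use Proposition 3.1 together with (2). ∎

### B.6. Proof of Proposition 4.3

Under A1, the Gram matrix of $(v_s^X,w_s^X)$ is an average of $D$ IID matrices with mean $\Gamma_s$. By S1, their moments are bounded uniformly. This Gram matrix is therefore $\Gamma_s+O(D^{-1/2})$, and by (9) so is the Gram matrix $\hat\Gamma_s$ of $(v_s,w_s)$.

In particular, $c_s(X)=\bar c_s+O(D^{-1/2})$. Assumption S1 also bounds $\ell_s\mathcal I_{s|T}$ and $\ell_s\mathcal J_{s|T}$. Propositions 4.1 and 4.4, with the last estimate of Appendix B.3, give
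$$|\alpha_{T,D}^N(t)-\bar\alpha_T^N(t)|\le C(N^{-1/2}+D^{-1/2}).$$
It thus suffices to prove convergence uniformly in $T$ and $t$ for each fixed $N$. From now on, constants may depend on $N$.

*Step 1: a nearby separable system.* Take a measurable polar decomposition $(v_s,w_s)=O_s\hat\Gamma_s^{1/2}$, where the $D\times2$ matrix $O_s$ has orthonormal columns. Put $(\bar v_s,\bar w_s):=O_s\Gamma_s^{1/2}$. Since $\|A^{1/2}-B^{1/2}\|_{\mathrm{op}}\le\|A-B\|_{\mathrm{op}}^{1/2}$ for positive semidefinite matrices,
$$|\bar v_s-v_s|+|\bar w_s-w_s|=O(D^{-1/4}).$$
Let $\bar f_s,\bar g_s$ be the corresponding functions. Evaluated at $\xi_s^n$, they differ from $f_s,g_s$ by $O(D^{-1/4})$. For $n\ge1$ this holds because $\xi_s^n$ is independent of $U$, and for $n=0$ it then follows from (8). So the first three claims of Lemma B.2 hold for $\bar f_s,\bar g_s$, with error $O(D^{-1/4})$.

Given $U$, consider the separable system on $\mathbb R^D$ with vectors $\bar v_s,\bar w_s$, and mark its variables with bars. Their Gram matrices are exactly $\Gamma_s$, so its indices follow the limiting law.

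*Step 2: coupling.* Use the same non-reference particles in both systems, and couple the reference particles maximally at each successive time. Then
$$\mathbb P(\xi_s^0\ne\bar\xi_s^0)\le\mathbb E\big|k_s[0,1]-\bar f_s[1]\bar g_s[1]\big|\le CD^{-1/4}.$$
Draw the ancestors and the final index by inversion from common uniforms, independent of the particles, with the index $0$ listed first.

If the particles at times $s-1$ and $s$ agree and $A_{s-1}=\bar A_{s-1}$, then $p_s$ and $\bar p_s$ differ by $O(D^{-1/4})$. Hence
$$
\mathbb P(A_{s-1}=\bar A_{s-1},\,A_s\ne\bar A_s)\le CD^{-1/4}. \tag{17}
$$

*Step 3: regeneration.* Let $\epsilon_s$ be the minimum of $p_s^0$ and $\bar p_s^0$ over all possible values of the previous ancestor vectors. It is a function of $U$ and the particles, and $1/\epsilon_s=O(1)$.

Call $s$ a *regeneration time* if all $N$ uniforms at time $s$ are below $\epsilon_s$. This forces $A_s=\bar A_s=(0,\dots,0)$. Given $U$ and the particles, these events are independent with probabilities $\epsilon_s^N$. The probability that a window of $m$ time steps contains no regeneration time is at most
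$$
\mathbb E\exp\Big(-\sum_s\epsilon_s^N\Big)\le\mathbb E\Big(\sum_s\epsilon_s^N\Big)^{-1}\le\frac1{m^2}\sum_s\mathbb E\,\epsilon_s^{-N}\le\frac Cm, \tag{18}
$$
where the sums run over the window.

The two systems agree at the dummy time $0$. So (17) and (18) give $\mathbb P(A_s\ne\bar A_s)\le C(mD^{-1/4}+1/m)$ for every $s$ and $m$. With $m=\lceil D^{1/8}\rceil$, this is at most $CD^{-1/8}$. The same bound then holds for $\mathbb P(K_T\ne\bar K_T)$.

*Step 4: conclusion.* With backward sampling, $\bar b_t^0$ does not depend on the next index. On the event that $A_{t-1}=\bar A_{t-1}$ and the particles at times $t-1,t$ agree,
$$\max_k|b_t^0(Z_{t+1}^k)-\bar b_t^0|=O(D^{-1/4}).$$
The acceptance rates therefore differ by at most $CD^{-1/8}$.

Without backward sampling, $K_t$ is a function of $(A_{t:T-1},K_T)$. If $T-t\le m$, the acceptance rates differ by at most $C(m+1)D^{-1/8}$. If $T-t>m$, both are at most $C/m$ by (18), since a regeneration time in $\{t,\dots,T-1\}$ forces $K_t=\bar K_t=0$. Take $m=\lceil D^{1/16}\rceil$. ∎

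### B.7. Proof of Corollary 4.5, Part 3

We first bound the limiting acceptance rate from above in general. Fix $k_{1:T}\in[N]^T$ and put $\Delta_s:=V_s^{k_s}+W_{s-1}^{k_{s-1}}$. The reference particle has unnormalised weight one. Conditioning successively on the ancestors therefore gives
$$
\mathbb P(K_{1:T}=k_{1:T})\le\mathbb E\prod_s(1\wedge e^{\Delta_s})\le\Big(\mathbb E\,e^{\sum_s\Delta_s}\Big)^{1/2}\Big(\mathbb E\prod_se^{-|\Delta_s|}\Big)^{1/2},
$$
where we used $1\wedge e^x=e^{x/2}e^{-|x|/2}$ and Cauchy–Schwarz.

The first factor equals one. Indeed, $\sum_s\Delta_s=\sum_s(V_s^{k_s}+W_s^{k_s})$, and these summands are independent with laws $\mathrm N(-\ell_s\mathcal I_{s|T}/2,\ell_s\mathcal I_{s|T})$.

Given the Gaussian variables before time $s$, $\Delta_s$ is normal with variance $\sigma_s^2:=\ell_s\pi_T((\partial_s\phi_s)^2)$. Bounding its density shows that the conditional mean of $e^{-|\Delta_s|}$ is at most $1\wedge\sigma_s^{-1}$. Summing over $k_{1:T}$,
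$$
\bar\alpha_T^N(1)\le N^T\prod_{s=1}^T(1\vee\sigma_s)^{-1/2}. \tag{19}
$$

Now let $\varphi$ be the standard normal density, and take
$$\ell_t=1,\qquad x_0=0,\qquad m_t(x,x')=\varphi(x'-x),\qquad G_t(x)=\varphi(y_t-x),\qquad y_t=4^t.$$
This is the model of FT's numerical illustration with a particular observation sequence. Assumption C1 holds, $\mathcal I_{t|T}=3$ for $t<T$, and $\mathcal I_{T|T}=2$.

Put $d_t:=\pi_T(x_{t+1}-x_t)$ for $0\le t<T$, and $d_T:=0$. The identities $\pi_T(\partial_t\log\pi_T)=0$ read $y_t-\pi_T(x_t)-d_{t-1}+d_t=0$. They imply
$$
2d_0=d_1+y_1,\qquad3d_t=d_{t-1}+d_{t+1}+y_{t+1}-y_t\quad(1\le t<T).
$$
A negative minimum of $(d_t)$ would contradict these equations. So all $d_t\ge0$, and then $d_t\ge(y_{t+1}-y_t)/3=4^t$ for $1\le t<T$.

For these $t$, we have $\pi_T(\partial_t\phi_t)=-\pi_T(\partial_t\phi_{t+1})=-d_t$, so $\sigma_t\ge4^t$. Substituting into (19) gives $\bar\alpha_T^N(1)\le N^T2^{-T(T-1)/2}$. ∎
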